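# Optimal Rates on Every Network for Constrained Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained multi-task reinforcement learning, $N$ agents on a graph each observe one reward function. Together they seek a policy that maximizes the average return while keeping each task's return within prescribed bounds. Zeng, Doan and Romberg (2024) bound the optimality gap and the total constraint violation, averaged over $K$ iterations, by $\widetilde O(N^{5/4}K^{-1/6}/\sqrt{1-\sigma_2})$, where $1-\sigma_2$ is the spectral gap of the network.

We determine the optimal dependence on $N$, $K$ and the network. On every connected graph and at every agent $j$, it is
$$\widetilde\Theta\Big(\frac1{\sqrt{NK}}+\frac1K\sum_{i=1}^N\min\{K,\operatorname{dist}(i,j)\}\Big).$$
The upper bound is attained by a model-free actor-critic method that uses one trajectory per agent and memory linear in the number of state-action pairs. Each constraint holds exactly after a time proportional to the distance from its owner. The lower bound allows unlimited memory and message size.

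## 1 Introduction

Multi-task reinforcement learning (RL) looks for one policy that serves several tasks. Since a good average can hide poor performance on individual tasks, Zeng et al. (2024) bound the return of every task from above and below. Their tasks share a transition kernel and are assigned to different agents. In each iteration, an agent observes one transition and exchanges one vector with its neighbors.

Their main sample-based result, Theorem 2, has rate $K^{-1/6}$. This rate is multiplied by $N^{5/4}$ and by a spectral factor, although $N$ agents collect $N$ times as much data about the same dynamics. We show that the statistical error in fact decreases with $N$, and that the network contributes only an additive term determined by graph distances.

### 1.1 Main Contribution

Our first contribution is a primal-dual actor-critic method with linear speedup. It finds a stationary policy that is exactly feasible and $\delta$-optimal in $\widetilde O(1/(N\delta^2)+D/\delta)$ iterations, where $D$ is the diameter (Theorem 1). The key step is a critic whose *Bellman residual* has essentially zero mean, even though the critic itself is biased. Each actor update is then an exact mirror step for a reward perturbed by centered noise.

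Our second contribution is the optimal rate on every graph and at every agent (Theorems 2 and 4). The table compares bounds on the error measure of Zeng et al. As in their statements, constants of the underlying Markov decision process (MDP) are suppressed.

| Result | Information | Error |
|---|---|---|
| Zeng et al., Theorem 1 | exact gradients | $N^{5/4}K^{-1/2}/\sqrt{1-\sigma_2}$ |
| Zeng et al., Theorem 2 | trajectories | $N^{5/4}K^{-1/6}/\sqrt{1-\sigma_2}$ |
| This paper, upper and lower bound | trajectories | $(NK)^{-1/2}+K^{-1}\sum_i\min\{K,\operatorname{dist}(i,j)\}$ |

Our last term is always $\widetilde O(N/(K\sqrt{1-\sigma_2}))$, so the new bound also improves their exact-gradient rate.

Finally, we show that with more memory the optimal rate can be attained at each individual iteration, separately for the gap and for the violation (Theorem 3).

Unlike the tabular method of Zeng et al., ours has nested loops, explores with the uniform policy, and adds vectors along trees. Our results are tabular. For large $N$, the coefficient of $(NK)^{-1/2}$ is optimal up to logarithms and a factor $(1-\gamma)^{-1/2}$, which we do not remove.

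### 1.2 Related Work

**Multi-Task and Federated Reinforcement Learning.** Without constraints, Khodadadian et al. (2022) prove linear speedup under Markovian sampling, and Yang et al. (2023) analyze decentralized natural policy gradient. Jin et al. (2024) allow agent-specific constraints, with a server and with bounds that grow with $N$. Fan et al. (2026) study a different problem, in which one global constraint couples local policies. We know of no earlier linear speedup or matching lower bound for the problem considered here.

**Constrained Markov Decision Process.** Let $S$ and $A$ be the numbers of states and actions, $H=1/(1-\gamma)$, and $\xi$ the Slater margin. With exact gradients, the rate $\widetilde O(1/K)$ is known (Liu et al., 2021). Lu et al. (2026) give recent last-iterate guarantees. With a generative model and one constraint, exact feasibility costs $\widetilde\Theta(SAH^5/(\xi\delta)^2)$ samples (Vaswani et al., 2022).

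For $N$ constraints, Bai et al. (2022) use $\widetilde O(NSAH^6/(\xi\delta)^2)$ samples and Buckley et al. (2025) use $\widetilde O(N^3SAH^5/(\xi\delta)^2)$. Dividing either total among $N$ agents gives no speedup. A model-based bound logarithmic in $N$ is available at the price of another factor $S$ (HasanzadeZonuzy et al., 2021). Wang (2026) obtains a logarithmic dependence on the number of objectives for scalarized multi-objective planning. To leading order, our method uses $\widetilde O(SAH^6/(\xi\delta)^2)$ transitions in total and stores no model.

**Decentralized Optimization.** Obtaining linear speedup from large batches and a fast deterministic rate goes back to Dekel et al. (2012). Our primal-dual scheme uses the extrapolation of Chambolle and Pock (2011), and treats noise in the manner of Juditsky et al. (2011). The random clustering in Section 5.2 is due to Miller et al. (2013).

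**Actor-Critic Algorithms.** Neu et al. (2017) identify soft Bellman updates with mirror descent on occupancy measures. Garg et al. (2021) view an arbitrary $Q$ as the exact soft value of a modified reward. Our centering argument is the shift coupling for iterated random maps (Diaconis and Freedman, 1999). It parallels the fact that stationary stochastic gradient descent has mean gradient zero (Dieuleveut et al., 2020). We also use recentered value iteration (Sidford et al., 2018) and a total variance bound (Azar et al., 2013). The output step is a form of behavior cloning, for which Foster et al. (2024) give a Hellinger-distance analysis.

## 2 Constrained Multi-Task Formulation

There are $N\ge2$ tasks with common finite state and action spaces, of sizes $S$ and $A$. They share an unknown kernel $P$, a discount factor $\gamma$ and an initial distribution $\rho$. Task $i$ has a deterministic reward $r_i(s,a)\in[0,1]$. Put $H=1/(1-\gamma)$ and
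$$x^\pi(s,a)=\sum_{h\ge0}\gamma^h\Pr\nolimits_{\rho,\pi}(s_h=s,a_h=a),\qquad V_i^\pi=\langle r_i,x^\pi\rangle,\qquad V_0^\pi=\frac1N\sum_{i=1}^NV_i^\pi .$$
The occupancy measures $x^\pi$ have mass $H$ and form a convex polytope (Altman, 1999). For every function $V$ of the state,
$$\langle x^\pi,V-\gamma PV\rangle=\langle\rho,V\rangle. \tag{1}$$

Let $\pi^\star$ maximize $V_0^\pi$ subject to $\ell_i\le V_i^\pi\le u_i$ for $i=1,\dots,N$.

**Assumption 1 (Slater's Condition).** For some $\xi\in(0,1]$, some policy satisfies $\ell_i+\xi\le V_i^\pi\le u_i-\xi$ for all $i$.

We may assume $\ell_i\ge-1$ and $u_i\le H+1$, since clipping the bounds at these values changes nothing.

**Assumption 2 (Exploration).** There are $\underline\mu>0$ and an integer $t_{\rm mix}$ with the following property. Under the uniform policy and from any starting state, every state has probability at least $\underline\mu/2$ after $t_{\rm mix}-1$ steps.

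Zeng et al. assume that every policy mixes geometrically to a stationary distribution bounded below by $\underline\mu$. This implies Assumption 2.

The agents form a connected undirected graph of diameter $D$. Agent $i$ knows its index, its bounds $\ell_i,u_i$, and the common quantities $N,S,A,\gamma,\rho,\xi,\underline\mu,t_{\rm mix}$. In one *iteration*, it takes one step on its own trajectory, observes its own reward, and sends $O(SA)$ real numbers to each neighbor. Trajectories start at arbitrary states and are never reset.

Let $\pi_j^k$ be the policy reported by agent $j$ after $k$ iterations, and define
$$\operatorname{gap}(\pi)=V_0^{\pi^\star}-V_0^\pi,\qquad \operatorname{viol}(\pi)=\sum_{i=1}^N\big([\ell_i-V_i^\pi]_++[V_i^\pi-u_i]_+\big).$$
The error measure in the theorems of Zeng et al. is
$$\mathcal R_j(K)=\max\Big\{\frac1K\sum_{k=0}^{K-1}\operatorname{gap}(\pi_j^k),\ \frac1K\sum_{k=0}^{K-1}\operatorname{viol}(\pi_j^k)\Big\}.$$
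Their proof ends with a bound for the time-averaged occupancy measure, in which violations can cancel across iterations. We bound $\mathcal R_j(K)$ as written and use none of their results.

The graph enters through
$$n_j(k)=\#\{i:\operatorname{dist}(i,j)>k\},\qquad \tau_j(K)=\sum_{k=0}^{K-1}n_j(k)=\sum_i\min\{K,\operatorname{dist}(i,j)\}.$$

From now on, $O(\cdot)$ hides only absolute constants, and $\widetilde O(\cdot)$ also hides logarithms. The failure probability is $p\in(0,1)$. The symbol $\Lambda$, with or without a subscript, denotes a graph-independent quantity bounded by a fixed polynomial in $S,A,H,1/\xi,1/\underline\mu,t_{\rm mix}$ and $\log(NK/p)$.

## 3 Preliminary – Centralized Computation Setting

Fix a group $\mathcal U$ of $n$ agents and an accuracy $\delta\in(0,H]$. Let $r_{\mathcal U}$ be the average reward of the group. A *$\delta$-solution for $\mathcal U$* is a policy that satisfies all constraints of the group and whose return under $r_{\mathcal U}$ is within $\delta$ of the best such policy.

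Set $\beta=\xi\delta/(3H)$. Let $\{f_z\}$ consist of the zero function and, for each $i\in\mathcal U$, the two functions $r_i-(\ell_i+\beta)/H$ and $(u_i-\beta)/H-r_i$. For these $M=2n+1$ indices, define
$$g_z=\frac13\Big(\frac{\xi}{4H}r_{\mathcal U}+f_z\Big)\in[-1,1]^{SA},\qquad v^\star=\max_\pi\min_z\langle g_z,x^\pi\rangle .$$
We write $g(\lambda)=\sum_z\lambda_zg_z$.

**Lemma 1.** If $\min_z\langle g_z,x^\pi\rangle\ge v^\star-\beta/6$, then $\pi$ is a $\delta$-solution for $\mathcal U$.

We solve this max-min problem with softmax updates $\pi^+(a|s)\propto\pi(a|s)e^{\alpha Q(s,a)}$. Define
$$(\mathcal M_\pi Q)(s)=\frac1\alpha\log\sum_a\pi(a|s)e^{\alpha Q(s,a)},\qquad \mathcal D(\pi',\pi)=\Big\langle x^{\pi'},\log\frac{\pi'}{\pi}\Big\rangle .$$
The map $\mathcal M_\pi$ is nonexpansive in the supremum norm.

For a reward $c$ and an arbitrary $Q$, the *Bellman residual* is $e=Q-c-\gamma P\mathcal M_\pi Q$. Since $\log(\pi^+/\pi)=\alpha(Q-\mathcal M_\pi Q)$, Eq. (1) gives, for every occupancy measure $x$,
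$$\langle x,\log(\pi^+/\pi)\rangle=\alpha\langle x,c+e\rangle-\alpha\langle\rho,\mathcal M_\pi Q\rangle .$$
Subtracting the case $x=x^{\pi^+}$ from the case $x=x^{\pi'}$ yields
$$\alpha\langle c+e,\,x^{\pi'}-x^{\pi^+}\rangle=\mathcal D(\pi',\pi)-\mathcal D(\pi',\pi^+)-\mathcal D(\pi^+,\pi). \tag{2}$$
The critic therefore affects the analysis only through $e$.

## 4 Sample-Based Setting: Actor-Critic with a Centered Residual

A *batch* is an empirical kernel $\widehat P$ formed from $m$ independent next states for each pair $(s,a)$. Different batches are independent. Each batch is used for a single matrix-vector product, so it need not be stored. We use two subroutines.

$\mathrm{Pass}(\pi,q,V^0)$ returns $(Q^J,V^J)$ after computing, for $h=1,\dots,J$,
$$Q^h=q+\gamma\widehat P_h(V^{h-1}-V^0),\qquad V^h=\mathcal M_\pi Q^h .$$

$\mathrm{Occ}(\pi)$ returns $\sum_{h<J}\gamma^hy_h$, where
$$y_0(s,a)=\rho(s)\pi(a|s),\qquad y_h(s',a')=\pi(a'|s')\sum_{s,a}y_{h-1}(s,a)\widehat P_h(s'|s,a).$$
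This subroutine involves no reward. Every agent can thus evaluate its own constraints with the samples of the whole group.

**Algorithm 1 (Primal-Dual Actor-Critic).** Given $T,m,\iota$, set $J=\lceil2H\iota\rceil+1$, $\alpha=\frac12H^{-1/2}$ and $\eta=\frac12H^{-3/2}$. Let $\pi_0$ and $\lambda_0=\lambda_{-1}$ be uniform. For $t=1,\dots,T$:

1. *Reward.* Set $c_t=g(2\lambda_{t-1}-\lambda_{t-2})$.
2. *Anchor.* Let $\bar V$ be the $V$-output of $\mathrm{Pass}(\pi_{t-1},c_t,0)$. Set $q=c_t+\gamma\bar P\bar V$, where $\bar P$ is the average of $J$ new batches.
3. *Critic.* Let $Q_t$ be the $Q$-output of $\mathrm{Pass}(\pi_{t-1},q,\bar V)$.
4. *Actor.* Set $\pi_t(a|s)\propto\pi_{t-1}(a|s)e^{\alpha Q_t(s,a)}$.
5. *Dual variable.* Call $\mathrm{Occ}(\pi_t)$ twice, obtaining $\hat x_t$ and $\check x_t$. Set $\lambda_{t,z}\propto\lambda_{t-1,z}e^{-\eta\langle g_z,\hat x_t\rangle}$.

Return $\bar\pi(a|s)\propto y(s,a)$, where $y=\frac1{HT}\sum_t\check x_t+\frac{3\iota}{mT}\mathbf 1$.

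### 4.1 Finite-Sample Complexity

**Proposition 1.** Suppose $m\ge\max\{T,\iota^3SAH^6\}$ and $\iota\ge C\log(2SAMHTm/p)$ for a sufficiently large absolute constant $C$. With probability at least $1-p/2$,
$$\min_z\langle g_z,x^{\bar\pi}\rangle\ge v^\star-O(\iota H^{3/2}/T).$$

Only $O(JT)$ batches are processed in sequence, and each can be split among the agents. This is the source of the speedup.

## 5 Algorithms Under Decentralized Computation

### 5.1 A Prescribed Accuracy

Suppose $\mathcal U$ has a spanning tree of depth at most $R$. By adding toward the root and broadcasting back, all members obtain the sum of their vectors in $2R$ iterations. For a large absolute constant $C'$, set
$$\iota=\Big\lceil C'\log\frac{2SANHt_{\rm mix}}{\underline\mu\,\xi\,p\min\{1,\delta\}}\Big\rceil,\qquad T=\Big\lceil\frac{\iota^2H^{5/2}}{\xi\delta}\Big\rceil .$$
Let $m$ be the least multiple of $n$ that is at least $\max\{T,\iota^3SAH^6\}$.

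**Algorithm 2 (Decentralized Implementation).** All agents draw actions uniformly. Sampling takes place in windows of a fixed length, given in Lemma 2.

1. In an initial window, each agent records its reward function. Tree sums provide $n$ and $r_{\mathcal U}$.
2. Each batch of Algorithm 1 gets a new window. Every agent uses its first $m/n$ transitions from each pair to accumulate its share of the required product. A tree sum completes the product.
3. Each agent updates the two multipliers of its own constraints, and the root also updates that of the zero function. Tree sums provide $c_t$ and the normalizer of $\lambda_t$.

All members perform the remaining steps identically.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-p$, Algorithm 2 gives all members the same $\delta$-solution for $\mathcal U$. Each agent stores $O(SA)$ numbers, and the number of iterations is
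$$\widetilde O\left(\frac{AH^6}{\underline\mu\,n\,\xi^2\delta^2}+\frac{H^{7/2}}{\xi\delta}\Big(R+\frac{At_{\rm mix}}{\underline\mu}+\frac{SA^2H^6}{\underline\mu\,n}\Big)\right).$$

For the whole network, $n=N$ and we may take $R\le D$. The leading term is then inversely proportional to $N$ and independent of the graph.

### 5.2 Guarantees at Every Iteration

An agent that waits for the whole network may violate many nearby constraints in the meantime. We therefore also solve the problem on clusters of growing radius. Let $B=\lceil\log_2(4NK/p)\rceil$.

**Algorithm 3.** Run the following two procedures in parallel. Every call to Algorithm 2 uses failure probability $p/(4NK)$.

*Global procedure.* Build a breadth-first tree from agent 1. Run Algorithm 2 on it with $\delta=H,H/2,H/4,\dots$ in turn.

*Local procedure.* For each scale $r=1,2,4,\dots$, repeat the following $B$ times on a common schedule.

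1. Each agent $i$ draws an exponential variable $Z_i$ with mean $4r$. Agent $j$ joins the cluster of the agent maximizing $Z_i-\operatorname{dist}(i,j)$.
2. Each cluster runs Algorithm 2 with $\delta=H$.

At the end of the scale, agent $j$ keeps the output of a repetition in which its cluster contained its entire ball of radius $r$.

An agent reports its latest global output if it has one, and its latest local output otherwise. Initially it reports the uniform policy.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 3 stores $O(SA)$ numbers per agent. With probability at least $1-p$, the following hold for all agents $i,j$ and all $1\le k\le K$.

(a) If $k\ge\Lambda(1+\operatorname{dist}(i,j))$, then $\pi_j^k$ satisfies both constraints of task $i$.

(b) $\displaystyle \operatorname{gap}(\pi_j^k)\le\widetilde O\Big(\frac{H^3}{\xi}\sqrt{\frac{A}{\underline\mu Nk}}\Big)+\frac{\Lambda D}{k}$.

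(c) $\displaystyle \mathcal R_j(K)\le\widetilde O\Big(\frac{H^3}{\xi}\sqrt{\frac{A}{\underline\mu NK}}\Big)+\Lambda\frac{\tau_j(K)}K$.

For comparison with Zeng et al., let $W$ be a doubly stochastic matrix supported on the graph, with second singular value $\sigma_2<1$. A rescaled Chebyshev polynomial of degree $O(\log N/\sqrt{1-\sigma_2})$ in $(W+W^\top)/2$ approximates $\mathbf 1\mathbf 1^\top/N$ with operator-norm error below $1/N$. It has no zero entry, so its degree is at least $D$ (Chung et al., 1994). Hence
$$\tau_j(K)\le ND=O\big(N\log N/\sqrt{1-\sigma_2}\big).$$

The term $D/k$ in (b) can be replaced by one that vanishes after $O(\Lambda D)$ iterations. The price is more memory, more local computation and a larger leading coefficient.

**Theorem 3.** Under Assumptions 1 and 2, there is an algorithm storing $\widetilde O(S^2A^2)$ numbers per agent such that, with probability at least $1-p$, for all $j$ and $1\le k\le K$,
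$$\operatorname{gap}(\pi_j^k)\le\frac{\Lambda}{\sqrt{Nk}}+\frac HN\,n_j(k/\Lambda-1),\qquad \operatorname{viol}(\pi_j^k)\le H\,n_j(k/\Lambda-1).$$

## 6 Lower Bounds

**Theorem 4.** Let $\gamma\ge1/2$, $A\ge2$, $\xi\le1/2$ and $\underline\mu\le1/6$. Fix any connected graph, agent $j$, horizon $K\ge1$ and algorithm, with no limit on memory or message size. Each statement below holds on some three-state instance satisfying Assumptions 1 and 2 with $t_{\rm mix}=O(H\log(1/\underline\mu))$.

(a) $\displaystyle \mathbb E\,\mathcal R_j(K)=\Omega\Big(\min\Big\{H,\ \min\{N,H/\xi\}\sqrt{\frac{AH^3}{\underline\mu NK}}\Big\}\Big)$.

(b) The bound in (a) holds for $\mathbb E[\operatorname{gap}(\pi_j^K)+\operatorname{viol}(\pi_j^K)]$.

(c) $\displaystyle \mathbb E\,\mathcal R_j(K)\ge\frac{H\,\tau_j(K)}{4K(1+\log N)}$.

(d) $\mathbb E\operatorname{gap}(\pi_j^K)\ge Hn_j(K)/(2N)$ and $\mathbb E\operatorname{viol}(\pi_j^K)\ge Hn_j(K)/4$.

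These instances also satisfy the stronger ergodicity assumption of Zeng et al.

Since $\mathcal R_j(K)\le NH$, taking $p=(NK)^{-2}$ turns Theorem 2(c) into a bound in expectation. Parts (a) and (c) then show that, for fixed MDP constants, the minimax rate is $\widetilde\Theta((NK)^{-1/2}+\tau_j(K)/K)$. Parts (b) and (d) match Theorem 3 up to the factors $\Lambda$.

## 7 Conclusion

The optimal error in decentralized constrained multi-task RL is the sum of a statistical term, governed by the total number of samples, and a delay term, governed by the distances to the other agents. A model-free method with linear memory attains both. The remaining factor $\sqrt H$ in the leading term and an extension to function approximation are left open.

## A Additional Notations

An unmarked norm is the supremum norm. We write $d^\pi=x^\pi/H$, and $y(s)=\sum_ay(s,a)$ for a measure $y$ on pairs. The state transition matrix under $\pi$ is $P^\pi$. The variance of $V$ under $P(\cdot|s,a)$ is $\operatorname{Var}(V)(s,a)$.

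We use Bernstein's inequality in the following form. Consider $\nu$ independent variables, each within $b$ of its mean, with average variance at most $v$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2v\iota/\nu}+2b\iota/(3\nu)$ of its mean.

## B Proof of Theorems

### B.1 Proof of Theorem 1

**Lemma 2.** For each integer $b\ge1$ there is a window length $O\big(\frac A{\underline\mu}(b+t_{\rm mix}\iota)\big)$ such that, whatever the past, an agent observes at least $b$ transitions from every pair with probability at least $1-SAt_{\rm mix}e^{-\iota}$.

Take $b=m/n$. For each window, agent and pair $(s,a)$, draw in advance a list of $b$ independent states from $P(\cdot|s,a)$. Generate the trajectories by using this list for the first $b$ visits to the pair in that window, and new draws otherwise. This gives the correct law of the trajectories.

There are $O(JT)$ windows. By Lemma 2 and the choice of $\iota$, all lists are exhausted with probability at least $1-p/2$. On this event, every agent learns its reward function, and Algorithm 2 coincides with Algorithm 1 run on the independent lists.

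For large $C'$, the hypotheses of Proposition 1 hold, and its error is $O(\xi\delta/(\iota H))\le\beta/6$. Lemma 1 and a union bound prove correctness.

The algorithm keeps a constant number of vectors of length at most $SA$. It uses $O(JT)$ tree sums, so its duration is
$$O\Big(JT\Big(R+\frac A{\underline\mu}\Big(\frac mn+t_{\rm mix}\iota\Big)\Big)\Big).$$
Substituting $J$, $T$ and $m\le n+T+\iota^3SAH^6$ gives the claim. ∎

### B.2 Proof of Theorem 2

**Lemma 3 (Miller et al., 2013).** At scale $r$, the ball of radius $r$ about a given agent lies in one cluster with probability at least $1/2$. If all $Z_i\le4rB$, the clusters have spanning trees of depth at most $4rB$. In $O(rB)$ iterations these trees can be built, and each agent can test whether its ball lies in its cluster.

Up to time $K$ there are at most $2NK$ calls to Algorithm 2, at most $NK$ exponential draws, and at most $K$ scales. Hence, with probability at least
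$$1-p/2-NKe^{-B}-NK2^{-B}\ge1-p,$$
all calls succeed, all draws satisfy $Z_i\le4rB$, and every agent has a suitable repetition at every completed scale. This is a union bound, so the two procedures may share their trajectories. We work on this event.

**Constraint violation.** By Theorem 1 with $\delta=H$, the repetitions at scale $r$ fit into a fixed schedule of length $\Lambda_1r$. That scale therefore ends by time $2\Lambda_1r$.

Let $r$ be the first scale with $r\ge\operatorname{dist}(i,j)$, so that $r\le2(1+\operatorname{dist}(i,j))$. Once it ends, every policy reported by $j$ is a solution for a group containing $i$. This proves (a).

**Objective function.** The global tree is built in $O(D)$ iterations. Put $\delta_l=2^{-l}H$ for $l\ge0$. Summing Theorem 1 over the runs shows that run $l$ ends by time $a/\delta_l^2+\Lambda_2D/\delta_l$, where
$$a=\widetilde O\big(AH^6/(\underline\mu N\xi^2)\big).$$
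A run lasts at least $1/\delta_l$ iterations, so only accuracies $\delta_l\ge1/(2K)$ enter the logarithms.

If run $l$ is the first unfinished run at time $k$, then $\delta_l\le\sqrt{2a/k}+2\Lambda_2D/k$. The reported policy has gap at most $2\delta_l$, trivially so when $l=0$. This proves (b).

**Time averages.** Let $\Lambda_3\ge H$ be valid in (a) and (b). Each task contributes at most $H$ to the violation, so
$$\sum_{k<K}\operatorname{viol}(\pi_j^k)\le H\sum_i\min\{K,\lceil\Lambda_3\rceil(1+\operatorname{dist}(i,j))\}=O(H\Lambda_3\tau_j(K)).$$
The gap is at most $H$, so the second term of (b) contributes at most $\Lambda_3\min\{K,D\}(2+\log K)$ to the sum of gaps. Some agent is at distance at least $D/2$ from $j$, which gives $\min\{K,D\}\le2\tau_j(K)$. Finally, $\sum_{k=1}^Kk^{-1/2}\le2\sqrt K$. This proves (c). ∎

### B.3 Proof of Theorem 3

Run only the local procedure. At scale $r$, a cluster of size $n$ uses $\delta=(nr)^{-1/2}$ and the following solver in place of Algorithm 2.

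The members record their rewards and transition counts. With $S$ tree sums, they pool one empirical kernel $\widehat P$ having $\widetilde O(SH^4/\beta^2)$ samples per pair. By Hoeffding's inequality and a union bound over sign vectors,
$$H^2\max_{s,a}\|\widehat P(\cdot|s,a)-P(\cdot|s,a)\|_1\le\beta/18$$
with the required probability. By the resolvent identity, the left side bounds the $\ell_1$ distance between the occupancy measures of any policy under $P$ and under $\widehat P$.

All members then maximize $x\mapsto\min_z\langle g_z,x\rangle$ over the occupancy polytope of $\widehat P$, using the center-of-gravity method in its affine hull. For a concave function with values in $[-H,H]$ on a $d$-dimensional convex body, this method has error at most $2H(1-1/e)^{t/d}$ after $t$ evaluations of the function and a supergradient (Bubeck, 2015, Theorem 2.1). Thus $\widetilde O(SA)$ evaluations give error $\beta/18$. Each evaluation passes a minimizing $g_z$ up and down the tree.

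The resulting policy solves the true max-min problem to accuracy $\beta/6$. By Lemma 1 it is a $\delta$-solution for the cluster.

Since $1/(n\delta^2)=r$, Lemma 2 shows that scale $r$ takes at most $\Lambda_1r$ iterations. At time $k\ge2\Lambda_1$, the last completed scale therefore has $r\ge k/(4\Lambda_1)$. On the event of Section B.2, the cluster used by $j$ omits at most $n_j(r)$ agents. As $\pi^\star$ is feasible for that cluster,
$$\operatorname{gap}(\pi_j^k)\le\frac nN\delta+\frac HNn_j(r)\le\frac1{\sqrt{Nr}}+\frac HNn_j(r),\qquad\operatorname{viol}(\pi_j^k)\le Hn_j(r).$$
Take $\Lambda=4\Lambda_1$. For $k<\Lambda$ the claims are trivial, because $n_j(k/\Lambda-1)=N$. ∎

### B.4 Proof of Theorem 4

**The kernel.** The states are $0,1,2$, and $\rho=(\frac12,\frac12,0)$. All trajectories start at state 0. Fix an action $a^\star$ and $\theta\in[0,1/2]$.

At each step, with probability $1/H$, the next state is drawn from $(\frac12,2\underline\mu,\frac12-2\underline\mu)$. Otherwise, states 0 and 2 stay fixed, while state 1 moves to state 2 with probability $(1-\theta\mathbf 1\{a=a^\star\})/H$ and stays with the remaining probability.

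Under every policy, the distance to stationarity after $k$ steps is at most $\gamma^k$. The stationary masses are at least $\frac12$, $\underline\mu$ and $\frac12-2\underline\mu\ge\underline\mu$. This gives Assumption 2. Under any action rule, a trajectory is in state 1 with probability at most $2\underline\mu$, because its latest redraw must have selected that state.

Write $y=\pi(a^\star|1)$. The flow equations give $x^\pi(0)=H/2$ and
$$x^\pi(1)=\frac X{1-\omega\theta y},\qquad X=\frac{1/2+2\gamma\underline\mu}{1-\gamma^3}\in\Big[\frac H6,H\Big],\qquad\omega=\frac{\gamma^2}{1+\gamma+\gamma^2}\in\Big[\frac17,\frac13\Big].$$
With $w(y)=x^\pi(1)-X$, it follows that
$$0\le w(y)\le H\theta/2,\qquad w(1)-w(y)\ge H\theta(1-y)/42. \tag{3}$$

**Parts (a) and (b).** Put $b=\max\{4\xi/H,2/N\}\le1$, and suppose $\theta\le b/2$. Fix an action $a_0$ and write $q=\pi(a_0|0)$. There are two kinds of tasks.

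- The first $\lfloor N/2\rfloor$ tasks pay 1 in state 1, and pay $b$ in state 0 for actions other than $a_0$. Their value is $V_c=X+w(y)+bH(1-q)/2$, and their lower bound is $\ell=X+bH/4$.
- The other tasks pay 1 at $(0,a_0)$, so their value is $Hq/2$.

All other rewards are zero, and all other bounds are $-1$ or $H+1$. Taking $q=0$ verifies Assumption 1.

Let $f=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$. Eliminating $q$ gives
$$V_0^\pi=f\ell+\frac{(1-f)H}4+\frac{1-f}b\,w(y)+\Big(\frac{1-f}b-f\Big)(\ell-V_c).$$
The last coefficient lies in $[0,\lfloor N/2\rfloor]$, so the last term is at most $\operatorname{viol}(\pi)$. The policy with $y=1$ and $q=\frac12+2w(1)/(bH)\le1$ is feasible and has $V_c=\ell$. Comparing with this policy and using (3), every $\pi$ satisfies
$$\operatorname{gap}(\pi)+\operatorname{viol}(\pi)\ge\frac{H\theta}{84b}(1-y). \tag{4}$$

Let $\mathbb P_a$ be the law of the whole interaction when $a^\star=a$, and let $\mathbb P_\emptyset$ be its law when $\theta=0$. Rewards and bounds are the same in all these instances. One transition from $(1,a)$ contributes at most $4\theta^2/H$ to the divergence, by the bound $(u-v)^2/(v(1-v))$ for Bernoulli laws with means $u,v$. The chain rule gives
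$$\sum_a\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_a)\le8\theta^2\underline\mu NK/H.$$

Choose $\theta=\min\{b/2,\frac18\sqrt{AH/(\underline\mu NK)}\}$, and put $Y_a=\frac1K\sum_{k<K}\pi_j^k(a|1)$. Since $\sum_aY_a=1$, Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_aY_a\le\frac1A+\frac14\le\frac34.$$
So some $a$ has $\mathbb E_a(1-Y_a)\ge1/4$. Averaging (4) over $k$ yields $2\,\mathbb E_a\mathcal R_j(K)\ge H\theta/(336b)$, which is (a). The same argument with $Y_a=\pi_j^K(a|1)$ gives (b).

**Parts (c) and (d).** Take $\theta=0$, an integer $r\ge0$, and one of two actions $a^\star$. Agents farther than $r$ from $j$ have reward $\mathbf 1\{a=a^\star\}$ and lower bound $3H/4$. All other rewards are zero, and all other bounds are $-1$ or $H+1$. Always playing $a^\star$ verifies Assumption 1.

The joint law of $\pi_j^0,\dots,\pi_j^r$ does not depend on $a^\star$. For any policy, the values of the two candidate rewards sum to at most $H$. With $r=K$, one choice of $a^\star$ therefore gives $\pi_j^K$ an expected value of at most $H/2$ on the distant tasks. This proves (d).

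For $r<K$, the same choice applied to the average over $k=0,\dots,r$ gives $\mathbb E\,\mathcal R_j(K)\ge H(r+1)n_j(r)/(4K)$. Since $n_j(k)=0$ for $k\ge N$,
$$\tau_j(K)\le(1+\log N)\max_{r<K}(r+1)n_j(r).$$
This proves (c). ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

The proof uses three lemmas and a proposition about the critic.

**Lemma 4.** For any two policies, $\mathrm{KL}(d^{\pi'}\|d^\pi)\le\mathcal D(\pi',\pi)$. Hence $\|x^{\pi'}-x^\pi\|_1^2\le2H^2\mathcal D(\pi',\pi)$.

**Lemma 5.** If $\|V\|\le bH$ and $V-\gamma P^\pi V\ge-b$, then $\gamma^2\langle x^\pi,\operatorname{Var}(V)\rangle\le6b^2H^2$.

**Lemma 6.** For any function $f$ on pairs, $\langle\mathrm{Occ}(\pi),f\rangle$ is a conditional expectation of the average of $m$ independent copies of $\sum_{h<J}\gamma^hf(s_h,a_h)$, where the trajectory follows $\rho,\pi,P$.

By Jensen's inequality, $\langle\mathrm{Occ}(\pi),f\rangle$ inherits the moment generating function bounds of this average. Hoeffding's and Bernstein's inequalities therefore apply to it, and to sums of independent calls. Its bias for $\langle x^\pi,f\rangle$ is at most $H\gamma^J\|f\|\le He^{-\iota}\|f\|$.

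Write $x_t=x^{\pi_t}$ and $e_t=Q_t-c_t-\gamma P\mathcal M_{\pi_{t-1}}Q_t$.

**Proposition 2.** Under the hypotheses of Proposition 1, condition on the history before round $t$. Then $\|e_t\|=O(H^3)$ always, and $\|\mathbb Ee_t\|=O(H^2e^{-\iota})$. On an event $\mathcal G_t$ of probability at least $1-6JSAe^{-\iota}$,
$$\|e_t\|=O(\sqrt{H/m}),\qquad\langle x_{t-1},e_t^2\rangle=O(H/m).$$

The events used below have total failure probability $O(TJSAMe^{-\iota})\le p/2$.

**Convergence of the average occupancy.** Let $\pi^\dagger$ attain $v^\star$, and let $x^\dagger$ be its occupancy measure. Fix an index $z$, and put
$$\bar x=\frac1T\sum_{t=1}^Tx_t,\quad w_t=\lambda_t-\lambda_{t-1},\quad\mathcal D_t=\mathcal D(\pi_t,\pi_{t-1}),\quad\zeta_t=\max_{z'}|\langle g_{z'},x_t-\hat x_t\rangle|.$$
We have $\langle g(\lambda_t),x^\dagger\rangle\ge v^\star$ and $g(\lambda_t)=c_t+g(w_t-w_{t-1})$. Therefore
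$$T(v^\star-\langle g_z,\bar x\rangle)\le\sum_t\langle c_t,x^\dagger-x_t\rangle+\sum_t\langle g(w_t-w_{t-1}),x^\dagger-x_t\rangle+\sum_t\langle g(\lambda_t)-g_z,x_t\rangle. \tag{5}$$

Consider the first sum. On $\mathcal G_t$, the function $Y=2\alpha He_t$ satisfies $\|Y\|=O(H/\sqrt m)\le1$. The variational formula for KL, Lemma 4 and the inequality $e^Y\le1+Y+Y^2$ give
$$\langle d^{\pi_t},Y\rangle\le\mathcal D_t+\langle d^{\pi_{t-1}},Y+Y^2\rangle .$$
Equivalently, $\langle e_t,x_t-x_{t-1}\rangle\le\mathcal D_t/(2\alpha)+2\alpha H\langle x_{t-1},e_t^2\rangle$. Sum (2) over $t$ and use $\mathcal D(\pi^\dagger,\pi_0)\le H\log A$. The first sum in (5) is then at most
$$\frac{H\log A}\alpha+\sum_t\Big(-\frac{\mathcal D_t}{2\alpha}+2\alpha H\langle x_{t-1},e_t^2\rangle+\langle e_t,x_{t-1}-x^\dagger\rangle\Big). \tag{6}$$

Since $w_0=0$, summation by parts writes the second sum as
$$\langle g(w_T),x^\dagger-x_T\rangle+\sum_t\langle g(w_{t-1}),x_t-x_{t-1}\rangle .$$
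Young's inequality, Lemma 4 and the identity $2\eta H^2=1/(2\alpha)$ bound it by
$$4H+\sum_t\Big(\frac{\|w_{t-1}\|_1^2}{4\eta}+\frac{\mathcal D_t}{2\alpha}\Big). \tag{7}$$

For the third sum, the dual update gives
$$\eta\langle g(\lambda_t)-g_z,\hat x_t\rangle=\log\frac{\lambda_{t,z}}{\lambda_{t-1,z}}-\mathrm{KL}(\lambda_t\|\lambda_{t-1}).$$
Apply Pinsker's inequality and $\langle g(w_t),x_t-\hat x_t\rangle\le\|w_t\|_1^2/(4\eta)+\eta\zeta_t^2$. The third sum is at most
$$\frac{\log M}\eta+\sum_t\Big(-\frac{\|w_t\|_1^2}{4\eta}+\eta\zeta_t^2+\langle g(\lambda_{t-1})-g_z,x_t-\hat x_t\rangle\Big). \tag{8}$$

When (6)–(8) are added, the terms in $\mathcal D_t$ and $\|w_t\|_1^2$ have a nonpositive total. The deterministic terms are $O(\iota H^{3/2})$. Four random sums remain.

- Proposition 2 gives $\sum_t2\alpha H\langle x_{t-1},e_t^2\rangle=O(H^{3/2}T/m)$.
- Lemma 6 and Hoeffding's inequality give $\sum_t\eta\zeta_t^2=O(\iota H^{1/2}T/m)$.
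- By Proposition 2, the conditional mean of $e_t\mathbf 1_{\mathcal G_t}$ has norm $O(H^3JSAe^{-\iota})\le1/(HT)$. Apply Azuma's inequality to these truncated variables. When all $\mathcal G_t$ hold, it gives $\sum_t\langle e_t,x_{t-1}-x^\dagger\rangle\le O(1+H^{3/2}\sqrt{\iota T/m})$.
- Given the history up to $\pi_t$, the last term in (8) has mean at most $2He^{-\iota}$ and is sub-Gaussian with variance proxy $4H^2/m$. Its sum over $t$ is at most $O(1+H\sqrt{\iota T/m})$.

Since $m\ge T$, we conclude that, for all $z$,
$$\langle g_z,\bar x\rangle\ge v^\star-O(\iota H^{3/2}/T). \tag{9}$$

**The output policy.** The batches used for $\check x_t$ affect no $\pi_t$. We may therefore condition on all the policies, after which the $\check x_t$ are independent calls to $\mathrm{Occ}$. Let $\pi^\circ$ have occupancy $\bar x$, and put $d=\bar x/H$ and $\kappa=\iota/(mT)$.

Lemma 6 and Bernstein's inequality give $|y-3\kappa-d|\le\sqrt{2d\kappa}+\kappa$ in every coordinate. Hence $y\ge d/2+\kappa$ and $(y-d)^2\le32\kappa y$, so
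$$\sum_{s,a}\frac{(y-d)^2}{y}\le\chi:=32SA\kappa .$$
The chain rule for the divergence $\sum(d\log(d/y)-d+y)$, together with $u\log(u/v)-u+v\le(u-v)^2/v$, yields $\mathcal D(\pi^\circ,\bar\pi)\le H\chi$.

Put $\psi(s)=\sqrt{d^{\bar\pi}(s)}-\sqrt{y(s)}$. Squared Hellinger distance is at most KL and decreases under marginalization. Lemma 4 and the triangle inequality through $d$ thus give
$$\|\psi\|_2\le\sqrt{H\chi}+\sqrt\chi\le2\sqrt{H\chi}.$$

Fix $z$, and let $V$ be the value function of $\pi^\circ$ for the reward $g_z$. Put
$$G=g_z+\gamma PV-V,\qquad f(s)=\sum_a\bar\pi(a|s)G(s,a).$$
Then $\|G\|\le2H$, and $\sum_ad(s,a)G(s,a)=0$ for every $s$. It follows that $y(s)f(s)=\sum_a(y-d)(s,a)G(s,a)$, and Cauchy–Schwarz gives $\sum_sy(s)f(s)^2\le4H^2\chi$. By (1),
$$\langle g_z,x^{\bar\pi}-\bar x\rangle=H\sum_sd^{\bar\pi}(s)f(s)=H\langle y-d,G\rangle+H\sum_s\big(\psi(s)^2+2\sqrt{y(s)}\,\psi(s)\big)f(s).$$
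By the preceding bounds, the last term is at most $16H^3\chi$ in absolute value.

For the first term, observe that along any trajectory
$$\sum_{h<J}\gamma^hG(s_h,a_h)=\sum_{h<J}\gamma^hg_z(s_h,a_h)+\gamma^JV(s_J)-V(s_0)-\sum_{h<J}\gamma^{h+1}\big(V(s_{h+1})-PV(s_h,a_h)\big).$$
The final sum is a martingale. Under $\pi_t$, the left side therefore has second moment $O(H^2+\gamma^2\langle x_t,\operatorname{Var}(V)\rangle)$. The average of this bound over $t$ is $O(H^2)$, by Lemma 5 applied to $\pi^\circ$. The left side is also bounded by $2H^2$ in absolute value.

Lemma 6 and Bernstein's inequality now give $H|\langle y-d,G\rangle|=O(H\sqrt\kappa+H^2SA\kappa)$. Altogether,
$$|\langle g_z,x^{\bar\pi}-\bar x\rangle|=O(H\sqrt\kappa+H^3SA\kappa)=O(\iota H/T).$$
Combining this with (9) completes the proof. ∎

### C.2 Proof of Proposition 2

Put $\theta=\sqrt{2\iota/m}$. The hypotheses give $e^{-\iota}\le H\theta$ and $9H^2\theta\le1$.

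**Lemma 7.** In $\mathrm{Pass}(\pi,q,V^0)$, let $V^\infty$ be the fixed point of $V\mapsto\mathcal M_\pi(q+\gamma P(V-V^0))$. Put
$$\Delta_h=\|V^h-V^\infty\|,\qquad e'=Q^J-q-\gamma P(V^J-V^0).$$
Then $\|e'\|\le4H\Delta_0$ always, and $\|\mathbb Ee'\|\le2\gamma^J\Delta_0$. With probability at least $1-2JSAe^{-\iota}$, we have $\Delta_J\le3H\theta\Delta_0$ and $\|e'\|\le9H\theta\Delta_0$.

Write $\pi=\pi_{t-1}$, and let $U$ solve $U=\mathcal M_\pi(c_t+\gamma PU)$. Since $\|c_t\|\le3$, both $U$ and the anchor $\bar V$ have norm at most $3H$. We decompose
$$e_t=e^0+e',\qquad e^0=\gamma(\bar P-P)\bar V,$$
where $e'$ is the residual in Lemma 7 for the second pass.

The fixed point of that pass solves $V=\mathcal M_\pi(c_t+e^0+\gamma PV)$, so it is within $H\|e^0\|$ of $U$. Its distance from $\bar V$ therefore satisfies
$$\Delta_0\le\|\bar V-U\|+H\|e^0\|. \tag{10}$$
This is always at most $12H^2$. Since $\mathbb E[e^0\mid\bar V]=0$ and $\|e^0\|\le6H$, Lemma 7 proves the first two claims.

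For the remaining claims, Lemma 7 applied to the first pass gives $\|\bar V-U\|\le9H^2\theta\le1$. Bernstein's inequality with $Jm\ge2H\iota m$ samples gives, coordinatewise,
$$|e^0|\le\gamma\sqrt{\frac{\operatorname{Var}(\bar V)}{Hm}}+\frac2m\le5\sqrt{\frac Hm}.$$
Then (10) is $O(H^2\theta)$. Lemma 7 applied to the second pass yields $\|e'\|=O(H^3\iota/m)=O(m^{-1/2})$. These three events define $\mathcal G_t$, and they give the bound on $\|e_t\|$.

Jensen's inequality gives $U-\gamma P^\pi U\ge-3$, so Lemma 5 applies to $U$. Since $\operatorname{Var}(\bar V)\le2\operatorname{Var}(U)+2$,
$$\langle x^\pi,e_t^2\rangle=O\Big(\frac{\gamma^2\langle x^\pi,\operatorname{Var}(U)\rangle+H}{Hm}+\frac Hm\Big)=O\Big(\frac Hm\Big).\qquad∎$$

## D Proof of Technical Lemmas

### D.1 Proof of Lemma 1

Let $v_0$ be the optimal value of the group, and let $v_\beta$ be its optimal value with all bounds tightened by $\beta\le\xi/3$. Mixing an optimal occupancy with weight $\beta/\xi$ of the Slater occupancy gives $v_\beta\ge v_0-\delta/3$.

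Put $v=\langle r_{\mathcal U},x^\pi\rangle$ and $\nu=-\min_z\langle f_z,x^\pi\rangle\ge0$. Since $3v^\star\ge\xi v_\beta/(4H)$, the hypothesis implies
$$\frac\xi{4H}(v-v_\beta)\ge\nu-\frac\beta2. \tag{11}$$
Mixing $x^\pi$ with weight $\nu/(\nu+\xi/2)$ of the Slater occupancy satisfies the tightened constraints. Hence $v-v_\beta\le2H\nu/\xi$.

With (11), this gives $\nu\le\beta$, so the original constraints hold. Eq. (11) also gives $v\ge v_\beta-2\delta/3\ge v_0-\delta$. ∎

### D.2 Proof of Lemma 2

Put $q=\underline\mu/(2A)$ and $k=\lceil(2/q)(b/t_{\rm mix}+4\iota)\rceil$. Use a window of length $(k+1)t_{\rm mix}$. Ignore its first $t_{\rm mix}$ steps, and divide the rest into residue classes modulo $t_{\rm mix}$.

Within a class, Assumption 2 shows that each of the $k$ steps visits a given pair with probability at least $q$, conditionally on the earlier steps of the class. By Chernoff's bound, the class contains at least $kq/2\ge b/t_{\rm mix}$ visits, except with probability $e^{-kq/8}\le e^{-\iota}$. A union bound over classes and pairs finishes the proof. ∎

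### D.3 Proof of Lemma 3

If the largest value of $Z_i-\operatorname{dist}(i,j)$ exceeds all others by more than $2r$, the same agent wins throughout the ball about $j$. For every real $u$, we have $\Pr(Z_i>u+2r)\ge e^{-1/2}\Pr(Z_i>u)$. Conditioning on the other draws and summing over $i$ shows that such a margin occurs with probability at least $e^{-1/2}>1/2$.

Ties have probability zero. If $i$ wins at $j$, it also wins along every shortest path from $i$ to $j$, and $\operatorname{dist}(i,j)\le Z_i\le4rB$. So the clusters and their parent pointers are found if each agent forwards its best offer, decreased by one, for $4rB$ iterations.

Finally, agents with a neighbor in another cluster raise a flag, which is forwarded for $r-1$ iterations. An agent sees no flag exactly when its ball lies in its cluster. ∎

### D.4 Proof of Lemma 4

Stop a trajectory at an independent time that equals $h$ with probability $(1-\gamma)\gamma^h$. Its last pair has law $d^\pi$. By the chain rule, the KL divergence between the stopped trajectories under $\pi'$ and $\pi$ is $\mathcal D(\pi',\pi)$. Data processing and Pinsker's inequality give the two claims. ∎

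### D.5 Proof of Lemma 5

At every pair,
$$\gamma^2\operatorname{Var}(V)\le\gamma P(V^2)-(\gamma PV)^2\le\gamma P(V^2)-V^2+2V(V-\gamma PV).$$
By (1), $\langle x^\pi,\gamma P(V^2)-V^2\rangle\le0$. Put $u=V-\gamma P^\pi V$. Averaging over actions gives
$$\gamma^2\langle x^\pi,\operatorname{Var}(V)\rangle\le2bH\sum_sx^\pi(s)|u(s)|.$$
Since $|u|\le u+2b$, Eq. (1) bounds the last sum by $3bH$. ∎

### D.6 Proof of Lemma 6

Construct $m$ trajectories with independent initial states and action draws. At its $h$-th transition, trajectory $l$ uses the $l$-th sample of batch $h$ for its current pair. These are independent trajectories of $(\rho,\pi,P)$.

Condition on the empirical kernels. By exchangeability, the samples with index $l$ have laws $\widehat P_h(\cdot|s,a)$, and they are independent across $(h,s,a)$. The pair visited at step $h$ therefore has conditional law $y_h$, which proves the claim. ∎

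### D.7 Proof of Lemma 7

The maps $F_h(V)=\mathcal M_\pi(q+\gamma\widehat P_h(V-V^0))$ are independent, identically distributed $\gamma$-contractions. They all agree with the exact map at $V^0$, so $\|F_h(V^0)-V^0\|\le2\Delta_0$. By induction, $\|V^h-V^0\|\le2H\Delta_0$. This gives $\|e'\|\le4H\Delta_0$.

Next, write
$$e'=\gamma(\widehat P_J-P)(V^{J-1}-V^0)+\gamma P(V^{J-1}-V^J). \tag{12}$$
The first term has mean zero. The vector $F_J\circ\dots\circ F_2(V^0)$ has the same law as $V^{J-1}$. By contraction, it lies within $2\gamma^{J-1}\Delta_0$ of $V^J=F_J\circ\dots\circ F_2(F_1(V^0))$. Hence $\|\mathbb EV^{J-1}-\mathbb EV^J\|\le2\gamma^{J-1}\Delta_0$, and so $\|\mathbb Ee'\|\le2\gamma^J\Delta_0$.

Finally, apply Hoeffding's inequality conditionally at each step. With probability at least $1-2JSAe^{-\iota}$,
$$\|(\widehat P_h-P)(V^{h-1}-V^0)\|\le\theta(\Delta_{h-1}+\Delta_0)\qquad\text{for all }h\le J.$$
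Since $\theta\le1/(2H)$, this gives $\Delta_h\le(1-\frac1{2H})\Delta_{h-1}+\theta\Delta_0$. Because $J-1\ge2H\iota$, both $\Delta_{J-1}$ and $\Delta_J$ are at most $(e^{-\iota}+2H\theta)\Delta_0\le3H\theta\Delta_0$. Substituting into (12) gives $\|e'\|\le9H\theta\Delta_0$. ∎
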